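\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,algoruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Phase Transitions in the Efficiency of Coordinate Methods\\ for SCAD-Penalized Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many gradient evaluations are needed, in arbitrary dimension, to descend to an $\eps$-critical point of a smooth convex loss plus the SCAD penalty with parameter $\theta$. The known general guarantees are of order $\eps^{-2}$. We show that the true exponent is decided by the coordinate-wise Lipschitz constant $\ell$ of the loss gradient, and that it falls as the penalty becomes more concave. First, when $\ell<1/(\theta-1)$, accelerated coordinate descent combined with single-coordinate exchanges needs only $O(\eps^{-1})$ evaluations. Second, $\widetilde O(\eps^{-1/2})$ evaluations suffice when $\ell=1/(\theta+1)$, and $O(\log\eps^{-1})$ suffice below this value. Third, we prove lower bounds for all randomized algorithms. The optimal exponent is $1/2$ at $\ell=1/(\theta+1)$, is $1$ between the two thresholds, and is $2$ for $\ell>1/(\theta-1)$. For MCP the thresholds merge, and the complexity drops directly from $\Theta(\eps^{-2})$ to $O(\log\eps^{-1})$. Finally, we apply the results to logistic regression and to the largest-$k$ norm penalty.
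\end{abstract}

\section{Introduction}

Coordinate descent (CD) methods are the usual tool for fitting a convex loss with a folded concave penalty. This paper concerns problems of the form
\begin{equation}\label{main}
\min_{x\in\R^d}\ F(x)=f(x)+\phi(x)-h(x),\qquad \phi(x)=\lambda\|x\|_1,\quad h(x)=\sum_{j=1}^d\eta(x_j),
\end{equation}
where $f$ is convex and smooth, and $\eta$ is the even function given by
\[
\eta(0)=0,\qquad \eta'(t)=\min\{\mu(t-a)_+,\lambda\}\quad(t\ge0).
\]
Here $\lambda,\mu>0$ and $a\ge0$. The choice $a=\lambda$, $\mu=1/(\theta-1)$ gives SCAD \cite{fanli}, and $a=0$ gives MCP \cite{zhang}.

Deng and Lan \cite{denglan} developed several CD methods for such problems. Each is guaranteed to bring a residual norm below $\eps$ with $O(\eps^{-2})$ block gradients. (They state their bounds for the squared norm.) Their accelerated proximal point method improves the constant when the negative curvature $\mu$ is much smaller than the coordinate Lipschitz constants, and SCAD is a motivating example. This suggests that Problem \eqref{main} becomes harder as $\mu$ grows. We ask what happens when $\mu$ grows \emph{past} the Lipschitz constant $\ell$ of a single coordinate.

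The problem then becomes much easier. Put $\ell_0=(2a/\lambda+1/\mu)^{-1}$. Starting from the origin, the optimal number of gradient evaluations is as follows, where $\widetilde\Theta$ hides logarithmic factors.

\begin{center}
\begin{tabular}{lll}
\toprule
Regime & For SCAD & Complexity\\
\midrule
$\ell>\mu$ & $\ell>1/(\theta-1)$ & $\widetilde\Theta(\eps^{-2})$\\
$\ell_0<\ell<\mu$ & $1/(\theta+1)<\ell<1/(\theta-1)$ & $\Theta(\eps^{-1})$\\
$\ell=\ell_0<\mu$ & $\ell=1/(\theta+1)$ & $\widetilde\Theta(\eps^{-1/2})$\\
$\ell<\ell_0$ & $\ell<1/(\theta+1)$ & $O(\log\eps^{-1})$\\
\bottomrule
\end{tabular}
\end{center}

The bounds are global and independent of $d$. They assume no strong convexity, error bound or sparsity. The thresholds do not involve the Lipschitz constant of the full gradient, which may be arbitrarily larger than $\ell$ and $\mu$.

Our first result is an accelerated CD method for $\ell<\mu$. It solves weighted lasso problems and, between two solves, moves one coordinate across the concave part of the penalty. Each move gains a fixed amount, so the number of moves does not depend on $\eps$.

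We next treat $\ell\le\ell_0$. A randomized rounding argument shows that the penalized coordinates of every subproblem stay in a ball of fixed radius, which gives the exponent $1/2$. For $\ell<\ell_0$ these coordinates can be held at zero, and the subproblems have bounded dimension.

Finally, we prove that no randomized algorithm improves these exponents. The nonconvex part of $F$ is fixed and known to the algorithm, so all the hardness must be placed in a convex loss with prescribed coordinate curvature.

\paragraph{Related work}
The order $\eps^{-2}$ is tight for the difference-of-convex (DC) algorithm on general DC programs \cite{adz,gratton}. Carmon et al.\ \cite{carmon1,carmon2} proved that it is optimal for smooth nonconvex functions, and gave an $\Omega(\eps^{-1})$ bound for convex ones. Their instances choose the nonconvexity freely. Our lower bounds follow their method of hiding a chain along random directions, with flat zones as in \cite{woodworth}. Linear rates for SCAD and MCP are known under restricted strong convexity \cite{loh,wang}.

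The closest upper bounds concern other penalties. Lu \cite{lu} bounded the number of support changes of iterative hard thresholding for the $l_0$ penalty by showing that each change gains a fixed amount. Yang and Li \cite{yangli} used the same principle for piecewise convex penalties and obtained an accelerated rate after finitely many iterations. We borrow this counting idea. SCAD and MCP are not piecewise convex, and whether the idea applies to them is what the first threshold decides.

Comparisons between $\ell$ and the concavity of the penalty are familiar for other purposes. The CD solvers of \cite{breheny,mazumder} are designed for $\ell>\mu$, where scalar subproblems are convex. Soubies et al.\ \cite{soubies} use conditions in the opposite direction to identify exact relaxations of $l_0$-penalized least squares. We know of no earlier work relating these conditions to oracle complexity. Our convex subroutines are adapted from \cite{allenzhu,loz,llx,gladin}.

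\paragraph{Outline of the paper}
Section \ref{sec:prelim} fixes the model and states the main theorem. Sections \ref{sec:acdx} and \ref{sec:fast} prove the upper bounds, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:app} gives applications and Section \ref{sec:concl} concludes. The appendix analyzes a convex subroutine.

\section{Notations and Preliminaries}\label{sec:prelim}

We write $t_+=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector and $\partial_jf$ for a scalar partial derivative. Define
\[
b=a+\frac\lambda\mu,\qquad c=\frac{a+b}2,\qquad u=\frac\lambda\ell,\qquad\text{so that}\quad\ell_0=\frac{\lambda}{2c}\le\mu .
\]
The scalar penalty $\pi(t)=\lambda|t|-\eta(t)$ equals $\lambda|t|$ for $|t|\le a$, has second derivative $-\mu$ for $a<|t|<b$, and equals $\lambda c$ for $|t|\ge b$. In particular $0\le\pi(t)\le\lambda\min\{|t|,c\}$.

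We work under the following assumptions, with all constants known.
\begin{enumerate}
\item $f$ is convex and differentiable. The coordinates are split into $m$ blocks, and each block gradient is $L$-Lipschitz in its own block.
\item Each $\partial_jf$ is $\ell$-Lipschitz in the scalar variable $x_j$, where $0<\ell\le L$.
\item The initial point satisfies $F(x^0)-\inf F\le\Delta$, where $\Delta>0$.
\end{enumerate}
By convexity, $\nabla f$ is $mL$-Lipschitz \cite{nesterov}.

A \emph{query} returns $f(x)$ and one chosen block of $\nabla f(x)$. Let $\partial F=\nabla f+\partial\phi-\nabla h$. We call $x$ an \emph{$\eps$-solution} if
\[
\dist(0,\partial F(x))\le\eps\qquad\text{and}\qquad F(x)\le F(x^0).
\]
The second condition holds for every descent method, and our lower bounds use it. It restricts only the output, not the queries.

Let $Q(\eps)$ be the least number of queries with which a randomized algorithm finds an $\eps$-solution with probability at least $1/2$, for every $d$ and every admissible $f$, when $x^0=0$. Define $\bar Q(\eps)\ge Q(\eps)$ in the same way, with the worst case also taken over $\|x^0\|_\infty\le a$. For MCP the two coincide.

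\begin{theorem}\label{thm:main}
Fix $\lambda,a,\mu,m,\Delta$ and $0<\ell<L$. The following hold as $\eps\to0$, with constants depending only on these parameters.
\begin{enumerate}
\item If $\ell<\ell_0$, then $Q(\eps)=O(\log\eps^{-1})$.
\item If $\ell=\ell_0<\mu$, then $Q(\eps)=\Omega(\eps^{-1/2})$ and $Q(\eps)=O(\eps^{-1/2}\log^2\eps^{-1})$.
\item If $\ell_0<\ell<\mu$, then $Q(\eps)$ and $\bar Q(\eps)$ are both $\Theta(\eps^{-1})$.
\item If $\ell\ge\mu$, then $\bar Q(\eps)=\Theta(\eps^{-2})$. If $\ell>\mu$, then also $Q(\eps)=\Omega(\eps^{-2}/\log\eps^{-1})$.
\end{enumerate}
The lower bounds hold even if each query returns the full gradient.
\end{theorem}

We use two known facts about $\Phi=\varphi+\psi$, where $\psi$ is convex and separable. First, let $\nabla\varphi$ be $\Lambda$-Lipschitz and let $y^+$ be the proximal gradient step from $y$ with stepsize $1/\Lambda$. It lowers $\Phi$ by at least $\frac\Lambda2\|y^+-y\|^2$ and has residual at most $2\Lambda\|y^+-y\|$, so
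\begin{equation}\label{pg}
\dist(0,\partial\Phi(y^+))^2\le8\Lambda\,[\Phi(y)-\Phi(y^+)].
\end{equation}
With $\varphi=f-h$, this gives the upper bound in part 4.

Second, let $\varphi$ be $\sigma$-strongly convex with block constants $L'$. Then $K$ iterations of the accelerated proximal coordinate gradient method (APCG), each using one block gradient, give
\begin{equation}\label{apcg}
\E\,\Phi(y^K)-\min\Phi\le2\Bigl(1-\tfrac1m\sqrt{\sigma/L'}\Bigr)^K[\Phi(y^0)-\min\Phi].
\end{equation}
This is \cite[Theorem 1]{llx}, with the initial distance bounded by strong convexity. With a single block the method is deterministic.

\section{Accelerated Coordinate Descent with Exchanges}\label{sec:acdx}

Throughout this section $\ell<\mu$. For $S\subseteq\{1,\dots,d\}$ define the convex majorant of $F$ and its residual by
\[
F_S(x)=f(x)+\lambda\sum_{j\notin S}|x_j|+\lambda c|S|\ \ge F(x),\qquad r_S(x)=\dist(0,\partial F_S(x)).
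\]
An index $j$ is \emph{misplaced} if $j\notin S$ and $|x_j|>a$, or if $j\in S$ and $|x_j|<b$. An \emph{exchange} at a misplaced index updates $(S,x)$ as follows.
\begin{itemize}
\item If $j\notin S$, move $x_j$ away from zero by $u$ and add $j$ to $S$.
\item If $j\in S$, move $x_j$ toward zero by $\min\{|x_j|,u\}$ and remove $j$ from $S$.
\end{itemize}
Its gain is measured by
\[
\Gamma=\frac{\lambda^2}2\Bigl(\frac1\ell-\frac1\mu\Bigr)-\frac\ell2(u-b)_+^2 .
\]

\begin{lemma}\label{lem:exchange}
We have $\Gamma>0$. Suppose that $r_S(x)\le\eps$. If no index is misplaced, then $\dist(0,\partial F(x))\le\eps$. Otherwise an exchange lowers $F_S(x)$ by at least $\Gamma-\eps u$.
\end{lemma}

\begin{proof}
For $s\ge0$ let $q(s)=\lambda s-\lambda u/2+\frac\ell2(u-s)_+^2$. This function is increasing and equals $\ell s^2/2$ on $[0,u]$, and $\Gamma=\lambda c-q(b)$. If $u\le b$, then $\Gamma>0$ because $\ell<\mu$. If $u>b$, then $q(b)=\ell b^2/2<\lambda b/2\le\lambda c$.

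If no index is misplaced, then $\partial F(x)=\partial F_S(x)$. Now let $j$ be misplaced, and by symmetry let $x_j\ge0$. If $j\notin S$, then $\partial_jf(x)\le\eps-\lambda$, and the value changes by at most
\[
(\eps-\lambda)u+\tfrac\ell2u^2+\lambda(c-a)=\eps u-\tfrac{\lambda^2}2\bigl(\tfrac1\ell-\tfrac1\mu\bigr)\le\eps u-\Gamma .
\]
If $j\in S$, then $|\partial_jf(x)|\le\eps$. With $t=\min\{x_j,u\}$, the value changes by at most
\[
\eps t+\tfrac\ell2t^2+\lambda(x_j-t)-\lambda c=\eps t+q(x_j)-\lambda c\le\eps u-\Gamma .\qedhere
\]
\end{proof}

\subsection*{The convex subproblem}

We cannot bound the distance to a minimizer of $F_S$, and a minimizer need not exist. We therefore use a routine whose residual is controlled by the decrease it achieves. It is described in the appendix.

\begin{lemma}\label{lem:sub}
Given $S$, $x$ and $\sigma>0$, a randomized routine uses $O(m\sqrt{L/\sigma}+m\log2m)$ queries, with an absolute constant, and returns $y$ such that $F_S(y)\le F_S(x)$ and
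\[
\E\,r_S(y)^2\le80\,\sigma\,\E[F_S(x)-F_S(y)].
\]
\end{lemma}

\begin{algorithm2e}
\KwIn{$x^0$ with $\|x^0\|_\infty\le a$, accuracy $\eps$;}
Set $x=x^0$, $S=\emptyset$ and $\sigma=\eps^2/(40\Gamma)$\;
\While{true}{
Replace $x$ by the output of Lemma \ref{lem:sub} for $(S,x,\sigma)$\;
\If{$r_S(x)\le\eps$}{
If no index is misplaced, return $x$\;
Otherwise perform an exchange at one misplaced index\;
}
}
\caption{ACDX}\label{alg}
\end{algorithm2e}

\subsection*{Analysis of ACDX}

\begin{theorem}\label{thm:acdx}
Let $\ell<\mu$ and $\eps\le\Gamma/(2u)$. Algorithm \ref{alg} returns an $\eps$-solution almost surely. Up to an absolute constant, its expected number of queries is at most
\begin{equation}\label{rate}
m\Bigl(1+\frac\Delta\Gamma\Bigr)\Bigl(\frac{\sqrt{L\Gamma}}\eps+\log2m\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
The value $F_S(x)$ starts at $F(x^0)$, never increases, and majorizes $F(x)$. Its total decrease is thus at most $\Delta$, and by Lemma \ref{lem:exchange} the returned point is an $\eps$-solution.

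Condition on the state at the start of a round. By Lemma \ref{lem:sub} and Markov's inequality, the test $r_S(x)\le\eps$ fails with probability at most $80\sigma/\eps^2=2/\Gamma$ times the expected decrease in the routine. An exchange gives a further decrease of at least $\Gamma/2$. Hence the probability that the round is not the last is at most $2/\Gamma$ times its expected total decrease. Summing over rounds bounds their expected number by $1+2\Delta/\Gamma$. Each round uses one call of the routine and $m$ queries for the test.
\end{proof}

Stopping after twice this expected number of queries gives the upper bound in part 3 of Theorem \ref{thm:main}.

\begin{remark}
For $\Delta\ge\Gamma$ the leading term of \eqref{rate} is $m\Delta\sqrt{L/\Gamma}/\eps$. The randomized coordinate subgradient method of \cite{denglan} has the bound $O(mL\Delta/\eps^2)$ for its composite subgradient. Theorem \ref{thm:acdx} holds for every partition, including scalar blocks, where $m=d$ and $L=\ell$.
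\end{remark}

\section{Faster Rates at and below the Second Threshold}\label{sec:fast}

When $\ell\le\ell_0$, the bound on the initial gap also bounds the size of the penalized coordinates. The proof uses randomized rounding in the sense of \cite{raghavan}.

\begin{lemma}\label{lem:round}
If $\ell\le\ell_0$, then for all $S$ and $x$,
\[
F_S(x)-\inf F\ge\frac\ell2\sum_{j\notin S}|x_j|\min\{|x_j|,u\}.
\]
In particular, $F_S(x)\le F(x^0)$ implies $\|(x_j)_{j\notin S}\|\le B:=\sqrt{2\Delta/\ell}+2\Delta/\lambda$.
\end{lemma}

\begin{proof}
The hypothesis says that $u\ge2c$. Process the indices $j\notin S$ one at a time, and put $t=|x_j|$. If $t\ge u$, add $j$ to $S$. This lowers $F_S(x)$ by $\lambda(t-c)\ge\lambda t/2=\ell tu/2$.

If $t<u$, then with probability $t/u$ replace $x_j$ by $u\sgn x_j$ and add $j$ to $S$, and otherwise replace $x_j$ by $0$. The displacement has mean zero and variance $t(u-t)$. The expected change of $F_S(x)$ is therefore at most
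\[
\tfrac\ell2t(u-t)+\lambda ct/u-\lambda t\le-\tfrac\ell2t^2 .
\]
The final value is at least $\inf F$, which proves the inequality. If its left side is at most $\Delta$, the entries below $u$ have Euclidean norm at most $\sqrt{2\Delta/\ell}$, and the others have $l_1$ norm at most $2\Delta/\lambda$.
\end{proof}

Thus a subproblem has many variables in a bounded set and few variables outside it. As in \cite{gladin}, we use acceleration for the first group and cutting planes for the second.

\begin{theorem}\label{thm:fast}
Let $x^0=0$. A deterministic algorithm finds an $\eps$-solution with
\begin{enumerate}
\item $O(\eps^{-1/2}\log^2\eps^{-1})$ queries if $\ell=\ell_0<\mu$;
\item $O(\log\eps^{-1})$ queries if $\ell<\ell_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, we replace the routine in Algorithm \ref{alg} by one that always achieves $r_S\le\eps$ without increasing $F_S$. There are then at most $1+2\Delta/\Gamma$ rounds, and $|S|\le2\Delta/\Gamma$ throughout.

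Write points as $(v,w)$, where $v$ holds the coordinates in $S$, and let $x=(v^0,w^0)$ be the current point. Put
\[
\Phi(v,w)=F_S(v,w)+\tfrac{\sigma_1}2\|v-v^0\|^2+\tfrac{\sigma_2}2\|w-w^0\|^2,\qquad\sigma_1=\frac{\eps^2}{32\Delta},\quad\sigma_2=\frac\eps{8B},
\]
and $\Lambda=mL+\sigma_1+\sigma_2$. On the set $\{\Phi\le\Phi(x)\}$ we have $\|v-v^0\|\le8\Delta/\eps$, and $\|w-w^0\|\le2B$ by Lemma \ref{lem:round}. Each quadratic term has gradient norm at most $\eps/4$ there. It therefore suffices to minimize $\Phi$ to accuracy $\eps^2/(32\Lambda)$, keep the better of the result and $x$, and apply \eqref{pg} once.

The function $W(v)=\min_w\Phi(v,w)$ is convex, and its minimizer $v^*$ lies in the ball $\mathcal B$ of radius $8\Delta/\eps$ about $v^0$. If $w(v)$ is the inner minimizer, then $\nabla_v\Phi(v,w(v))\in\partial W(v)$. We have $\|\nabla_vf(x)\|^2\le2\Lambda\Delta$, since otherwise a gradient step in $v$ would take $F_S$ below $\inf F$. Consequently
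\[
\Phi(v,w^0)-\min\Phi=O(\eps^{-2})\qquad(v\in\mathcal B).
\]
By \eqref{apcg} with one block, $O(\eps^{-1/2}\log\eps^{-1})$ queries solve the inner problem to accuracy $\eps^9$. By strong convexity this gives $w(v)$, and hence a subgradient of $W$, with error $O(\eps^4)$.

Run the center-of-gravity method on $\mathcal B$ with these approximate subgradients $\tilde g_t$ at the centers $v_t$, stopping if $\tilde g_t=0$. Each cut removes at least a fraction $1/e$ of the volume \cite{grunbaum}. Within $O(|S|\log\eps^{-1})$ cuts, some point $v'\in v^*+\eps^5(\mathcal B-v^*)$ must therefore satisfy $\langle\tilde g_t,v'-v_t\rangle\ge0$ for some $t$. Then
\[
W(v_t)\le W(v')+O(\eps^3)\le\min W+O(\eps^3).
\]
For small $\eps$ the best computed pair has the required accuracy. If $S=\emptyset$, one inner solve is enough.

For the second part, we keep $w=0$ at all times. The same procedure, with no inner problem, achieves $\|\nabla_vf(x)\|\le\eps$ in $O(|S|\log\eps^{-1})$ queries without increasing $F_S$. If some $j\notin S$ has $|\partial_jf(x)|>\lambda$, move $x_j$ downhill by $u$ and add $j$ to $S$. This gains at least $\lambda(u/2-c)>0$. Otherwise $r_S(x)\le\eps$, and we stop or exchange as in Algorithm \ref{alg}. Only indices in $S$ can be misplaced, and the exchange sets $x_j=0$ because $b\le2c<u$. So $w=0$ is preserved. Every round but the last gains a fixed amount, so the number of rounds and $|S|$ are bounded independently of $\eps$ and $d$.
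\end{proof}

\begin{remark}
The two thresholds are those at which the scalar rule $s\mapsto\arg\min_t\{\frac\ell2(t-s)^2+\pi(t)\}$ changes shape. It is continuous for $\ell>\mu$, is soft thresholding followed by a jump for $\ell_0<\ell\le\mu$, and is hard thresholding for $\ell\le\ell_0$.
\end{remark}

\section{Lower Bounds for Randomized Algorithms}\label{sec:lower}

We first build a convex function that reveals one hidden direction per query. We then embed it in Problem \eqref{main} so that every $\eps$-solution has a component along the last direction.

\subsection*{A hidden chain}

Fix an integer $n\ge1$ and positive numbers $\beta,\nu,p,Y,\delta,R$ with $\kappa:=16\nu\le\beta/2$. Let $H(0)=0$ and $H'(t)=\min\{(t-2\delta)_+,Y\}$. For $y\in\R^n$ put
\[
\Psi(y)=-py_1+\nu\sum_{i<n}H(y_i-y_{i+1})-\beta\sum_{i\le n}H(y_i).
\]
Then $\Psi(0)=0$, and $\Psi$ is Lipschitz with constant $A=p+(2\nu+\beta)Y\sqrt n$. For $V\in\R^{N\times n}$ with orthonormal columns $V_i$, define on $\R^N$
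\[
G(z)=\frac\beta2\|z\|^2+\max_{0\le\vartheta\le1}\Bigl\{(1-\vartheta)\Psi(V^Tz)+\vartheta(2A\|z\|-3AR)-\frac{AR}2\vartheta^2\Bigr\}.
\]
We always write $y=V^Tz$.

\begin{lemma}\label{lem:G}
The function $G$ is convex, $\nabla G$ is $(\beta+4\nu+11A/R)$-Lipschitz, and $\|\nabla G(z)-\beta z\|\le2A$. For $\|z\|\le R$ we have $G(z)=\frac\beta2\|z\|^2+\Psi(y)$. For $\|z\|\ge4R$ the value $G(z)$ does not depend on $V$. Moreover, for all $z$,
\begin{equation}\label{Glow}
G(z)\ge\tfrac\beta2\|z\|^2-A\|z\|\qquad\text{and}\qquad G(z)\ge-pY-\tfrac{p^2}{2\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Since $0\le H''\le1$, the function $\frac\beta2\|z\|^2+\Psi(y)$ is convex. So $G$ is a maximum of convex functions. The maximizing $\vartheta$ is the projection of $(2A\|z\|-3AR-\Psi(y))/(AR)$ onto $[0,1]$. Since $|\Psi(y)|\le A\|z\|$, it is $0$ for $\|z\|\le R$ and $1$ for $\|z\|\ge4R$.

Thus $\nabla G$ is locally Lipschitz, and $\nabla G(z)-\beta z$ is a convex combination of vectors of norm at most $2A$. Almost everywhere, $\nabla^2G$ is bounded above by $\beta+4\nu+2A/R+(3A)^2/(AR)$, the last term coming from the derivative of $\vartheta$. Both bounds in \eqref{Glow} follow by taking $\vartheta=0$. The second uses $\|z\|\ge\|y\|$ and $\frac12t^2-H(t)\ge\frac12(t-Y)_+^2$.
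\end{proof}

\begin{lemma}\label{lem:hide}
Choose $V$ in one of two ways:
\begin{enumerate}
\item[(a)] its columns are distinct, uniformly random coordinate vectors, and $N\ge n+64n^2(R/\delta)^2$;
\item[(b)] it is a uniformly random orthonormal frame, and $N\ge n+32(R/\delta)^2\ln(8n^2)$.
\end{enumerate}
An algorithm that makes fewer than $n$ queries to $(G,\nabla G)$ outputs $z$ with $\|z\|\le4R$ and $y_n\ge\delta$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
Fix the random seed. Let $z^1,\dots,z^{n-1}$ be the queries and $z^n$ the output. Consider the run in which query $t$ is answered with $\Psi(y_1,\dots,y_t,0,\dots,0)$ in place of $\Psi(y)$. In this run $z^t$ depends only on $V_1,\dots,V_{t-1}$.

Condition on these columns, and let $i\ge t$ and $\|z^t\|\le4R$. In case (a), at most $16R^2/\delta^2$ entries of $z^t$ have magnitude $\delta$ or more. In case (b), $V_i$ is uniform on the unit sphere of a space of dimension at least $N-n$, and the spherical cap bound \cite[Lemma 2.2]{ball} gives $\Pr(|\langle V_i,z^t\rangle|\ge\delta)\le2\exp(-(N-n)\delta^2/(32R^2))$. In both cases this probability is at most $1/(4n^2)$.

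With probability at least $3/4$, every $z^t$ therefore has $\|z^t\|>4R$, or has $|\langle V_i,z^t\rangle|<\delta$ for all $i\ge t$. Since $H$ vanishes on $(-\infty,2\delta]$, the modified function then agrees with $G$ near $z^t$. The modified run is then the true run, and its output does not have the stated property.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\|z\|<R$ and $\gamma=V^T\nabla G(z)$. Then $y_n\ge\delta$ in each of the following cases.
\begin{enumerate}
\item[(I)] The parameters are $p=4\sqrt n\,\eps$, $Y=4np/\nu$, $\delta=\eps/(2\beta\sqrt n)$, and $\gamma\ge-\rho$ entrywise for some $\rho$ with $\|\rho\|\le2\eps$.
\item[(II)] The parameters are $p=32\eps$, $Y=64\eps/\nu$, $\delta=\eps/(2\beta)$, and $\gamma_i\ge\kappa y_i-2\eps$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p_0=p$, $p_n=0$ and $p_i=\nu H'(y_i-y_{i+1})$ for $0<i<n$. Let $i^*$ be the last index with $y_i>Y$, or $0$ if there is none. If $i^*=n$ we are done, so let $i^*<n$. For $i>i^*$,
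\begin{equation}\label{force}
\gamma_i=\beta\min\{y_i,2\delta\}+p_i-p_{i-1}.
\end{equation}

In case (I), this gives $p_{i-1}\le p_i+2\beta\delta+\rho_i$. Summing from $n$ downward yields
\[
p_i\le2n\beta\delta+\sqrt n\|\rho\|\le3\sqrt n\,\eps<p\qquad(i\ge i^*).
\]
Hence $i^*\ge1$. Since $p/\nu<Y$, we also get $y_i-y_{i+1}\le p/\nu+2\delta\le Y/(2n)$ for $i^*\le i<n$. So $y_n\ge Y/2\ge\delta$.

In case (II), \eqref{force} and $\beta\ge2\kappa$ give $p_i-p_{i-1}\ge\kappa|y_i|-3\eps$ for $i>i^*$. All $p_i$ lie in $[0,64\eps]$, so $|y_i|\le67\eps/\kappa\le Y/8$ for $i>i^*$. It follows that $p_{i^*}\ge\nu Y/2=32\eps$ and $p_{i^*+1}\le\nu Y/4=16\eps$. This contradicts $p_{i^*+1}-p_{i^*}\ge-3\eps$.
\end{proof}

\subsection*{Instances with small coordinate curvature}

To respect the bound $\ell$, we spread each variable of $G$ over a large group of coordinates.

\begin{theorem}\label{thm:groups}
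Let $\ell<L$. Then $Q(\eps)=\Omega(\eps^{-1/2})$ if $\ell=\ell_0$, $Q(\eps)=\Omega(\eps^{-1})$ if $\ell_0<\ell<\mu$, and $\bar Q(\eps)=\Omega(\eps^{-2})$ if $\ell\ge\mu$.
\end{theorem}

\begin{proof}
The class of losses grows with $\ell$, so in the third claim we may take $\ell=\mu$. Use $x^0=0$ and the parameters (I) for the first two claims, and $x^0=a\one$ and the parameters (II) for the third. Set $\beta=(\ell+L)/2$ and $\nu=\min\{\ell/32,(L-\ell)/16\}$, so that $\kappa\le\min\{\beta/2,\mu\}$.

The integer $n$ is chosen below. Given $n$, take $R$ so large that $\nabla G$ is $L$-Lipschitz and
\begin{equation}\label{Rbig}
\tfrac\beta2t^2-At>\tfrac\ell2(t+1)^2\qquad(t\ge R).
\end{equation}
Choose $N$ and $V$ as in Lemma \ref{lem:hide}(a). Last, take a large integer $D$. Below, $O_D$ and $o_D$ refer to $D\to\infty$ with all other parameters fixed, uniformly in $V$.

Split $d=ND$ coordinates into $N$ groups of size $D$. Let the columns of $U\in\R^{d\times N}$ be the normalized indicators of the groups. With $z=U^T(x-x^0)$, $x^\perp=x-UU^Tx$ and $\ell'=\ell-L/D$, define
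\begin{equation}\label{fgroups}
f(x)=G(z)+\frac{\ell'}2\|x^\perp\|^2-\lambda\sum_jx_j .
\end{equation}
This function is convex, $\nabla f$ is $L$-Lipschitz, and its scalar constant is at most $L/D+\ell'=\ell$. Also $F(x^0)=0$. One query to $G$ simulates one query to $f$.

\emph{The initial gap.} Put $s_0=c-\lambda/(2\ell')$ and $e_s(t)=\frac{\ell'}2(t-s)^2-\lambda t+\pi(t)$. Then
\begin{equation}\label{es}
e_s(t)\ge\tfrac{\ell'}2(t-s)^2\quad(t\le a),\qquad e_s(t)=\tfrac{\ell'}2\bigl(t-s-\tfrac\lambda{\ell'}\bigr)^2+\lambda(s_0-s)\quad(t\ge b).
\end{equation}
On $[a,b]$ the function $e_s$ is concave, since $\ell'\le\mu$. Hence $e_s\ge0$ whenever $s\le s_0$. Let $\bar x_g$ be the mean of group $g$. For any numbers $s_g$,
\begin{equation}\label{decomp}
F(x)=G(z)-\frac{\ell'}2\sum_gD(\bar x_g-s_g)^2+\sum_g\sum_{j\in g}e_{s_g}(x_j).
\end{equation}
In the first and third claims $s_0=x^0_1+O_D(1/D)$, and we take all $s_g=s:=s_0$. In the second claim $s_0$ has a positive limit, and we take all $s_g=s:=0$. In each case \eqref{Glow} and \eqref{decomp} give
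\begin{equation}\label{energy}
F(x)\ge\tfrac\beta2\|z\|^2-A\|z\|-\tfrac\ell2\bigl(\|z\|+o_D(1)\bigr)^2+\sum_je_s(x_j).
\end{equation}
By \eqref{Rbig}, $F(x)\le0$ implies $\|z\|<R$. It follows that $\inf F\ge-A^2/(L-\ell)-o_D(1)$.

In the first claim $A=O(n^2\eps)$, and we take $n=\lfloor\alpha\eps^{-1/2}\rfloor$. In the third claim $A=O(\sqrt n\,\eps)$, and we take $n=\lfloor\alpha\eps^{-2}\rfloor$. In the second claim a better bound is available. If $\|z\|<R$, then $\bar x_g\le R/\sqrt D\le s_0$, so we may put $s_g=\bar x_g$ in \eqref{decomp} and obtain $F(x)\ge G(z)$. By \eqref{Glow}, $\inf F\ge-O(n^2\eps^2)$, and we take $n=\lfloor\alpha\eps^{-1}\rfloor$. For a small constant $\alpha>0$ and large $D$, the gap is at most $\Delta$ in all three cases.

\emph{The $\eps$-solutions.} Let $x$ be an $\eps$-solution, so that $\|z\|<R$, and let $r\in\partial F(x)$ have norm at most $\eps$. Write $r=\nabla f(x)+\lambda\one-\xi$. Then
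\begin{equation}\label{xi}
\xi_j\ge\mu(x_j-a)_+-\mu(x_j-b)_+\ge0,
\end{equation}
with equality in the first inequality when $x_j>0$. From \eqref{fgroups}, $\nabla G(z)=U^Tr+U^T\xi\ge U^Tr$. Since $V$ selects coordinates, Lemma \ref{lem:chain}(I) gives $y_n\ge\delta$ in the first two claims.

In the third claim, \eqref{xi} gives
\[
(U^T\xi)_g\ge\mu(z_g)_+-\mu D^{-1/2}\sum_{j\in g}(x_j-b)_+ .
\]
We show that the last term tends to zero. By \eqref{energy}, $\sum_je_{s_0}(x_j)=O_D(1)$ uniformly on $\{F\le0\}$. Here $s_0=a+O_D(1/D)$ and $s_0+\lambda/\ell'=b+O_D(1/D)$. So \eqref{es} shows that $\sum_{j\in g}(a-x_j)_+^2$ and $\sum_{j\in g}(x_j-b)_+^2$ are $O_D(1)$. The number $M$ of indices $j\in g$ with $x_j>b$ satisfies
\[
M(b-a)\le\sum_{j\in g}(x_j-a)_+=\sqrt D\,z_g+\sum_{j\in g}(a-x_j)_+=O_D(\sqrt D).
\]
By the Cauchy--Schwarz inequality, $\sum_{j\in g}(x_j-b)_+=O_D(D^{1/4})$. For large $D$ we conclude that $\gamma_i\ge\mu(y_i)_+-2\eps\ge\kappa y_i-2\eps$, and Lemma \ref{lem:chain}(II) gives $y_n\ge\delta$.

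In all three cases, Lemma \ref{lem:hide} shows that an algorithm with fewer than $n$ queries succeeds with probability at most $1/4$ for some $V$.
\end{proof}

\subsection*{Starting from the origin when $\ell>\mu$}

The last instance starts at $a\one$. From the origin, the coordinates must first be driven into the concave region. This uses $O(\eps\sqrt d)$ of the initial gap, so the dimension has to be kept small.

\begin{theorem}\label{thm:origin}
If $\ell>\mu$, then $Q(\eps)=\Omega(\eps^{-2}/\log\eps^{-1})$.
\end{theorem}

\begin{proof}
Let $\kappa=\min\{\mu,(\ell-\mu)/3\}$, $\beta=2\kappa$ and $\nu=\kappa/16$. Use the parameters (II) and $R=11A/\kappa$. Then $\nabla G$ is $4\kappa$-Lipschitz, $A=O(\sqrt n\,\eps)$ and $R/\delta=O(\sqrt n)$. Choose $V$ as in Lemma \ref{lem:hide}(b) with $N=O(n\log n)$, and let $d=N+1$.

Write $x=\bar x\one+z$ with $z\in\one^\perp$, and identify $\one^\perp$ isometrically with $\R^N$. Put $\eta_+(t)=\eta(t_+)$, $\omega=(b-a)/4$ and $\tau=2\eps/(\omega\sqrt d)$. Define
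\[
f(x)=G(z)+\frac{\mu-\kappa}2\|z\|^2+d\Bigl[\eta_+(\bar x)-\lambda\bar x+\frac\tau2(\bar x-c)^2\Bigr].
\]
This function is convex. Its gradient is Lipschitz with constant $\max\{\mu+3\kappa,\mu+\tau\}$, which is at most $\ell$ for small $\eps$. We have $\pi(t)\ge\lambda t-\eta_+(t)$ and $\sum_j\eta_+(x_j)\le d\eta_+(\bar x)+\frac\mu2\|z\|^2$. Therefore
\begin{equation}\label{Forigin}
F(x)\ge G(z)-\frac\kappa2\|z\|^2+\frac{d\tau}2(\bar x-c)^2,\qquad\text{with equality on }[a,b]^d.
\end{equation}
In particular $F(x)\ge\frac\kappa2\|z\|^2-A\|z\|$, while $F(0)=d\tau c^2/2=O(\eps\sqrt d)$.

Take $n=\lfloor\alpha\eps^{-2}/\log\eps^{-1}\rfloor$ with $0<\alpha\le1$. Then $A$ and $F(0)$ are $O(\sqrt\alpha)$. For small $\alpha$ the initial gap is at most $\Delta$, and $\|z\|\le\omega$ on $\{F\le F(0)\}$.

Let $x$ be an $\eps$-solution, with $r$ and $\xi$ as in \eqref{xi}. Their means satisfy
\[
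\bar r=\tau(\bar x-c)+\eta_+'(\bar x)-\bar\xi .
\]
If $\bar x\le c-\omega$, then all $x_j\le c$. Since $\xi_j\ge\eta_+'(x_j)$ and $\eta_+'$ is convex on $(-\infty,b]$, we get $\bar r\le-\tau\omega$. If $\bar x\ge c+\omega$, then all $x_j\ge c>0$. Since then $\xi_j=\eta_+'(x_j)$ and $\eta_+'$ is concave on $[a,\infty)$, we get $\bar r\ge\tau\omega$. Either case would give $\|r\|\ge\sqrt d\,\tau\omega=2\eps$.

Hence $|\bar x-c|<\omega$ and $x\in(a,b)^d$. Differentiating \eqref{Forigin} gives $\|\nabla G(z)-\kappa z\|\le\eps$. By Lemma \ref{lem:G}, $\kappa\|z\|\le2A+\eps<11A$, so $\|z\|<R$. Lemma \ref{lem:chain}(II) gives $y_n\ge\delta$, and Lemma \ref{lem:hide} finishes the proof.
\end{proof}

Inequality \eqref{pg} and Theorems \ref{thm:acdx}, \ref{thm:fast}, \ref{thm:groups} and \ref{thm:origin} together prove Theorem \ref{thm:main}.

\section{Applications}\label{sec:app}

\subsection{Sparse logistic regression}

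The averaged logistic loss has $\ell=1/4$ when every feature has unit mean square, whatever the correlations between features. With SCAD, our bounds are $O(\eps^{-1})$ for $\theta<5$, $\widetilde O(\eps^{-1/2})$ for $\theta=3$, and $O(\log\eps^{-1})$ for $\theta<3$. The value $\theta=3.7$ recommended in \cite{fanli} thus lies in the accelerated regime. With MCP, the logarithmic bound holds for every $\mu>1/4$. The lower bounds concern the whole class of losses with a given $\ell$, and we do not claim them for the logistic loss itself.

\subsection{The largest-$k$ norm penalty}

The other model tested in \cite{denglan} takes $h(x)=\lambda|||x|||_k$, where $|||x|||_k$ is the sum of the $k$ largest magnitudes \cite{gotoh}. For it, define $\eps$-solutions with $\nabla f+\partial\phi-\partial h$ in place of $\partial F$. This penalty has the same exponent for every $\ell$.

\begin{proposition}
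For the largest-$k$ norm penalty, the bound \eqref{rate} holds with $\Gamma=\lambda^2/(2\ell)$ for every $\ell$, every $x^0$ and $\eps\le\lambda/4$. If $\ell<L$ and $\Delta>k\Gamma$, then $\Omega(\eps^{-1})$ queries are necessary from $x^0=0$.
\end{proposition}

\begin{proof}
Use the majorants $F_S=f+\lambda\sum_{j\notin S}|x_j|$ with $|S|=k$, starting from the $k$ largest magnitudes of $x^0$. Suppose that $r_S(x)\le\eps$. If $S$ indexes $k$ largest magnitudes of $x$, then $\partial F_S(x)\subseteq\nabla f(x)+\partial\phi(x)-\partial h(x)$ and we stop. Otherwise $|x_j|>|x_i|$ for some $j\notin S$ and $i\in S$. Swap them and move $x_j$ away from zero by $u$. This gains at least $\Gamma-\eps u$, and the proof of Theorem \ref{thm:acdx} applies.

For the lower bound, take the loss \eqref{fgroups} with the parameters (I). Since $|||x|||_k\le\sqrt k\|x^\perp\|+k\|z\|/\sqrt D$,
\[
F(x)\ge G(z)-k\lambda^2/(2\ell')-\lambda k\|z\|/\sqrt D .
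\]
For large $R$ and then large $D$, $F(x)\le0$ implies $\|z\|<R$, and the gap is at most $k\Gamma+O(n^2\eps^2)+o_D(1)$. Every $v\in\partial h(x)$ has $\|v\|_1\le\lambda k$, so $\|U^Tv\|\le\lambda k/\sqrt D\le\eps$. Lemmas \ref{lem:chain}(I) and \ref{lem:hide} now apply with $n=\lfloor\alpha/\eps\rfloor$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a convex loss with the SCAD penalty, the optimal exponent of $1/\eps$ takes the values $2$, $1$, $1/2$ and $0$ as the coordinate Lipschitz constant decreases through two explicit thresholds. Weak convexity bounds, which worsen with the concavity of the penalty, do not detect this improvement.

Some questions remain. At the single value $\ell=\mu$ with $a>0$, our $\Omega(\eps^{-2})$ instance starts at $a\one$. From the origin we know only that the exponent lies between $1$ and $2$. We have also not settled the logarithmic factors in Theorem \ref{thm:main}, or whether the dependence of \eqref{rate} on $m$ and $\Gamma$ is optimal.

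\appendix
\section*{Appendix: Convergence of the convex subroutine}

The routine of Lemma \ref{lem:sub} applies APCG within the recursive regularization scheme of \cite{allenzhu}. As in \cite{loz}, no logarithmic factor in the accuracy is lost.

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Let $y^0=x$ and $\sigma_t=2^t\sigma$, and let $J\ge1$ be the first positive index with $\sigma_J\ge mL$. Define
\[
\Phi_t=F_S+\sum_{s=0}^t\frac{\sigma_s}2\|\cdot-y^s\|^2,\qquad\Delta_t=\Phi_t(y^t)-\min\Phi_t .
\]
For $t<J$, run APCG on $\Phi_t$ from $y^t$ for $\lceil m\sqrt{1+L/\sigma_t}\,\ln16\rceil$ iterations, and let $y^{t+1}$ be the better of its output and $y^t$. Return the proximal gradient step $y$ for $\Phi_J$ from $y^J$, with $\Lambda=3\sigma_J$. The stages with $\sigma_t<L$ cost $O(m\sqrt{L/\sigma})$ queries in total. The remaining $O(\log2m)$ stages cost $O(m)$ each.

We have $\Phi_{t+1}\ge\Phi_t$, with equality at $y^{t+1}$. Hence $\Delta_{t+1}\le\Phi_t(y^{t+1})-\min\Phi_t$, and \eqref{apcg} gives $\E\Delta_t\le8^{-t}\Delta_0$. Moreover, for every $t\le J$,
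\[
F_S(y)\le\Phi_t(y)\le\Phi_J(y)\le\Phi_J(y^J)\le\Phi_t(y^t).
\]
Taking $t=0$ gives $F_S(y)\le F_S(x)$. Taking $t=1$ gives $F_S(y)\le\Phi_0(y^1)$, so $\E[F_S(x)-F_S(y)]\ge\frac78\Delta_0$.

By strong convexity, both $y$ and $y^t$ lie within $\sqrt{2\Delta_t/\sigma_t}$ of the minimizer of $\Phi_t$. Together with \eqref{pg}, this yields
\[
r_S(y)\le\dist(0,\partial\Phi_J(y))+\sum_{t=0}^J\sigma_t\|y-y^t\|\le\sqrt{24\sigma_J\Delta_J}+\sum_{t=0}^J\sqrt{8\sigma_t\Delta_t}.
\]
Since $\E[\sigma_t\Delta_t]\le4^{-t}\sigma\Delta_0$, Minkowski's inequality gives
\[
\E\,r_S(y)^2\le(\sqrt6+2\sqrt8)^2\sigma\Delta_0\le70\,\sigma\Delta_0\le80\,\sigma\,\E[F_S(x)-F_S(y)].\qedhere
\]
\end{proof}

\end{document}
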